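# Symmetry breaking in multiple-choice collective decision making beyond Landau theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean field model of Lee and Lucas for agents choosing among $n\ge3$ equivalent options, with linear cooperative interactions and i.i.d. intrinsic utilities of bounded density. We give exact formulas for the couplings at which asymmetric equilibria and asymmetric ground states appear. If the density is continuous and of bounded variation, the first transition of the ground state is always discontinuous and always breaks $\mathrm S_n$ to $\mathrm S_{n-1}$. If the distribution function is log-concave, no other broken pattern is stable at any coupling. Unimodality does not suffice: a mixture of two centered Gaussians can break the symmetry completely. Every partition of the options into groups of equal popularity is stable for some density and coupling. Yet fewer than $2n/3$ options can share the lead in a stable asymmetric equilibrium, and this bound is sharp for every $n$.

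## I. Introduction

When people imitate one another, options of equal merit can end up with unequal followings. For two options, the dependence of this effect on the distribution of tastes has been studied in detail [1]. With more options there is a further question: which ones remain tied?

Lee and Lucas [2] posed this question for a mean field random-field Potts model. From a quartic Landau expansion, they concluded that the symmetry breaking transition is generically discontinuous for $n\ge3$ and leaves a subgroup $\mathrm S_p\times\mathrm S_{n-p}$ unbroken. They left open whether $p>1$ can occur. Their numerics suggested that unimodal utilities never break the symmetry beyond $\mathrm S_{n-1}$, and they gave a partly numerical argument for the logistic case. An expansion about the symmetric point, however, does not control a jump of finite size.

Complete answers are known for Gumbel utilities, where the model is the Curie–Weiss–Potts model [3–5], and the classification there extends to saddle points [6]. Brock and Durlauf [7] gave conditions for multiple equilibria in this multinomial logit case and also considered general errors. Iacobelli and Külske [8] analyzed the $\mathrm S_{n-1}$-symmetric states of a Potts model with a different kind of random field. Equivariant bifurcation theory [9,10] describes states near the symmetric point. We know of no earlier global result on the pattern of symmetry breaking for general i.i.d. utilities.

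This paper gives such results for linear interactions. Section II defines the model. Section III locates the first transition and shows that, under a mild regularity assumption, it is discontinuous with $p=1$. Section IV proves the $\mathrm S_{n-1}$ pattern at all couplings for log-concave distributions, including the logistic, Gaussian and uniform examples of [2]. Section V proves the bound $2n/3$. Section VI shows that this bound is sharp, disproves the conjecture for unimodal distributions, and finds all symmetry groups that a stable equilibrium can have. Three longer calculations are in the appendices.

## II. The Model

Each agent has i.i.d. intrinsic utilities $U_1,\dots,U_n$ with distribution function $F$. **Throughout, $n\ge3$ and $F$ has a bounded density $\rho$.** If a fraction $q_i$ of the agents choose $i$, the total utility of that choice is $U_i+Jq_i$, where $J>0$. The probability that $U_i+v_i$ is the largest of the $U_k+v_k$ is

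$$\pi_i(v)=\int du\,\rho(u)\prod_{k\ne i}F(u+v_i-v_k).\tag{1}$$

An *equilibrium* is a solution of $q=\pi(Jq)$.

### A. The Energy

We use the coordinates $v_i=J(q_i-1/n)$ on $H=\{v:\sum_i v_i=0\}$, and write $\langle\cdot\rangle$ for expectation. Up to a constant, the energy of [2] is

$$E(v)=\frac{|v|^2}{2J}-W(v),$$

$$W(v)=\big\langle\max_i(U_i+v_i)-\max_iU_i\big\rangle=\int du\Big[F(u)^n-\prod_iF(u-v_i)\Big].\tag{2}$$

Since $\nabla W=\pi$, the equilibria are the critical points of $E$ on $H$. They satisfy $|v|\le J$. Differentiating (1) gives, for $z\in H$,

$$\nabla^2E[z]=\sum_{i<j}\Big(\frac1{nJ}-w_{ij}\Big)(z_i-z_j)^2,\qquad w_{ij}=\int du\,\rho(u-v_i)\rho(u-v_j)\prod_{k\ne i,j}F(u-v_k).\tag{3}$$

Here we used $\sum_{i<j}(z_i-z_j)^2=n|z|^2$. The $w_{ij}$ are continuous in $v$ because $\rho\in L^2$, so $E$ is $C^2$.

An equilibrium is *stable* if (3) is positive semidefinite, and *strictly stable* if it is positive definite. Every local minimum is stable. A *ground state* is a global minimum of $E$. One exists because $W$ grows at most linearly.

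The *symmetric point* is $v=0$. The *leaders* of a state are the choices with the largest $v_i$. A *single-leader state of gap $d>0$* is a permutation of a state with $v_1-d=v_2=\dots=v_n$. These are exactly the states with symmetry $\mathrm S_{n-1}$.

### B. Three Couplings

In a single-leader state, $\pi_1-\pi_2$ equals

$$\Delta(d)=\frac{n\int du\,\rho(u)F(u+d)^{n-1}-1}{n-1},\qquad\text{with}\quad\Delta'(d)=n\int du\,\rho(u-d)\rho(u)F(u)^{n-2}.\tag{4}$$

Such a state is an equilibrium exactly when $\Delta(d)=d/J$. The function $\Delta'$ is bounded, continuous and nonnegative, and $\Delta'(0)>0$. Also $\Delta(0)=0$ and $0<\Delta(d)\le1$ for $d>0$. Put $\Gamma(d)=\int_0^d\Delta$ and define

$$\frac1{J_1}=\sup_{d>0}\frac{\Delta(d)}d,\qquad\frac1{J_*}=\sup_{d>0}\frac{2\Gamma(d)}{d^2},\qquad\frac1{J_c}=\Delta'(0).\tag{5}$$

Then $0<J_1\le J_*\le J_c$. By (3), the symmetric point is strictly stable for $J<J_c$ and unstable for $J>J_c$, as found in [2].

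### C. Noise

At temperature $T>0$, Ref. [2] replaces $\max_i x_i$ in (2) by $T\log\sum_ie^{x_i/T}$. By the usual logit identity, this amounts to adding $T$ times an independent standard Gumbel variable to each $U_i$. The resulting density is continuous and of bounded variation. At positive temperature, Theorems 1 and 3 below therefore hold for every law of the $U_i$, even one with atoms.

## III. The First Transition

The couplings $J_1$ and $J_*$ are defined using single-leader states alone, but they govern the whole landscape.

**Theorem 1.** *Let $\rho$ be bounded.*

*(a) For $J<J_1$ the symmetric point is the only equilibrium. For $J>J_1$ there is a single-leader equilibrium. At $J=J_1$ every asymmetric equilibrium is a single-leader state.*

*(b) For $J<J_*$ the symmetric point is the only ground state, and for $J>J_*$ it is not a ground state. At $J=J_*$ the ground states are the symmetric point and the single-leader states whose gap attains the second supremum in (5).*

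*(c) Suppose also that $\rho$ is continuous and of bounded variation. Then both suprema are attained, and $J_1<J_*<J_c$. Moreover, there is $\eta>0$ such that for $J_*<J<J_*+\eta$ every ground state is a single-leader state of gap at least $\eta$.*

### A. Comparison with Single-Leader States

Order $v\in\mathbb R^n$ so that $v_1\ge\dots\ge v_n$, and set $d_k=v_1-v_k$. By (1) and (4),

$$\pi_1(v)-\frac1n=\frac1n\sum_{k\ge2}\Delta(d_k)-D(v),\tag{6}$$

where

$$D(v)=\int du\,\rho(u)\Big[\frac1{n-1}\sum_{k\ge2}F(u+d_k)^{n-1}-\prod_{k\ge2}F(u+d_k)\Big].$$

The inequality of arithmetic and geometric means gives $D\ge0$. If $D=0$, the numbers $F(u+d_k)$, $k\ge2$, agree for $\rho$-almost every $u$. Hence

$$D(v)=0\ \Longrightarrow\ \Delta(d_2)=\dots=\Delta(d_n).\tag{7}$$

We now integrate (6). Let $v\wedge t$ have entries $\min(v_i,t)$, and let $m(t)$ be the number of $v_i$ exceeding $t$. The function

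$$R(v)=\frac1n\sum_{i<j}\Gamma(v_i-v_j)+\frac1n\sum_iv_i-W(v)$$

vanishes on constant vectors. Increasing $t$ raises the $m(t)$ leaders of $v\wedge t$ together. So (6) gives $\frac d{dt}R(v\wedge t)=m(t)D(v\wedge t)$ whenever $t$ differs from all the $v_i$. For $v\in H$ we obtain the exact decomposition

$$E(v)=\frac1n\sum_{i<j}\Big[\frac{(v_i-v_j)^2}{2J}-\Gamma(v_i-v_j)\Big]+R(v),\qquad R(v)=\int_{v_n}^{v_1}dt\,m(t)D(v\wedge t)\ge0.\tag{8}$$

If $v_2=\dots=v_n$, then $R=0$. If instead $v_2>v_n$, then for $v_n<t<v_2$ the vector $v\wedge t$ has $d_2=0<d_n$, and (7) gives $D(v\wedge t)>0$. Thus $R$ vanishes exactly at the symmetric point and the single-leader states.

### B. The Thresholds

At an equilibrium, $\pi_1-1/n=v_1/J=\sum_kd_k/(nJ)$. Equation (6) becomes

$$\sum_{k\ge2}\big[\Delta(d_k)-d_k/J\big]=nD(v)\ge0.$$

For $J<J_1$, each term with $d_k>0$ is negative, so $v=0$. For $J=J_1$, no term is positive, so every term vanishes and $D=0$. By (7), the numbers $d_k=J\Delta(d_k)$ then coincide. For $J>J_1$, the continuous function $\Delta(d)/d$ exceeds $1/J$ somewhere and tends to zero at infinity, so it takes the value $1/J$. This proves (a).

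For $J\le J_*$, every bracket in (8) is nonnegative. For $J<J_*$, it is positive unless $v_i=v_j$. At $J=J_*$, we have $E(v)=0$ exactly when $R$ and all the brackets vanish. Finally, a single-leader state has

$$E=\frac{n-1}n\Big[\frac{d^2}{2J}-\Gamma(d)\Big],\tag{9}$$

which is negative for some $d$ when $J>J_*$. Since $E(0)=0$, this proves (b).

### C. Discontinuity

Let $\rho$ be continuous with finite total variation $V$. It is then uniformly continuous. From (4),

$$\frac2n\big[\Delta'(d)-\Delta'(0)\big]=\int du\,\rho(u)^2\big[F(u+d)^{n-2}-F(u)^{n-2}\big]-\int du\,\big[\rho(u)-\rho(u-d)\big]^2F(u)^{n-2}.$$

The first integral is $(n-2)\,d\int\rho^3F^{n-3}+o(d)$. The second is at most $Vd\,\sup_u|\rho(u)-\rho(u-d)|=o(d)$. Hence $\Delta'(d)>\Delta'(0)$ for all small $d>0$.

Both ratios in (5) therefore exceed $1/J_c$ for small $d$. They tend to $1/J_c$ as $d\to0$ and to zero as $d\to\infty$. So both suprema are attained, and $J_1,J_*<J_c$.

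The ratio $2\Gamma(d)/d^2$ is a weighted average of $\Delta(t)/t$ over $0<t<d$. We have $\Delta(t)/t\le1/J_1$, with strict inequality near $t=0$. Taking $d$ to be a maximizer gives $J_1<J_*$. The last assertion of (c) is proved in Appendix A.

### D. Simple Examples

For Gumbel utilities, $\Delta(d)=(e^d-1)/(e^d+n-1)$. At $d=2\log(n-1)$ we get $d^2/2\Gamma(d)=2\frac{n-1}{n-2}\log(n-1)$, the known Curie–Weiss–Potts transition point [4].

For utilities uniform on $[0,1]$, we have $\Delta(d)/d=(n-d^{n-1})/(n-1)$ for $d\le1$, and $\Delta(d)/d=1/d$ beyond. This ratio is strictly decreasing, so $J_1=J_*=J_c=(n-1)/n$. By Theorem 2 below, the ground states above $J_c$ are single-leader states, and their gap tends to zero as $J\downarrow J_c$. The transition is therefore *continuous* for every $n$. Continuity of $\rho$ cannot be dropped from Theorem 1(c).

## IV. Log-Concave Distributions

Theorem 1 describes the onset of order. Under a shape condition, the same pattern holds at every coupling and for metastable states too. We will use Prékopa's theorem [11] that marginals of log-concave functions are log-concave. In particular, a log-concave density has a log-concave distribution function, and convolutions of log-concave densities are log-concave.

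**Theorem 2.** *Let $\rho$ be bounded and let $\log F$ be concave on $\{F>0\}$.*

*(a) For every $J$, each equilibrium has at most two distinct shares, and each stable asymmetric equilibrium is a single-leader state.*

*(b) If $\rho$ itself is log-concave, then for every $J>J_1$ there are exactly $n$ stable asymmetric equilibria. They are strictly stable, and their gap is the largest root of $\Delta(d)=d/J$.*

### A. The Stability of a Tie

This subsection does not use log-concavity. Fix $v$ and let $a=\max_kv_k$. The variable $Y=\max_k(U_k+v_k)$ has distribution function $M(u)=\prod_kF(u-v_k)$. Put $h=\rho/F$ where $F>0$, and $h=0$ elsewhere. For $x\le a$ define

$$\phi(x)=\langle-\log F(Y-x)\rangle,\qquad\lambda(x)=\langle h(Y-x)\rangle.$$

Where $F(y)>0$ we have $-\log F(y)=\int_y^\infty h$. Tonelli's theorem gives $\phi(x)=\int du\,h(u-x)M(u)$, and also

$$\pi_i(v)=\phi(v_i),\qquad\phi(x')-\phi(x)=\int_x^{x'}\lambda.\tag{10}$$

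At an equilibrium, all the $v_i$ thus solve the same scalar equation $\phi(x)=x/J+1/n$. In particular, **$\lambda$ has mean $1/J$ between any two distinct values of the $v_i$.**

Write $h_k=h(u-v_k)$, so that $w_{ik}=\int h_ih_kM$ and $M'=M\sum_kh_k$. If $v_i=v_j$, then $e_i-e_j$ is an eigenvector of $\nabla^2W$, with eigenvalue

$$w_{ij}+\sum_{k\ne i}w_{ik}=\int h_iM'=\lambda(v_i).\tag{11}$$

The corresponding eigenvalue of $\nabla^2E$ is $1/J-\lambda(v_i)$.

### B. At Most Two Shares

For Gumbel utilities $\phi$ is an exponential, and the classical argument notes that it meets a line at most twice. We extend this argument.

Let $\Lambda=-\log F$ be convex. We may take $h$ nonincreasing on $\{F>0\}$, so $\lambda$ is nondecreasing and $\phi$ is convex. We claim that $\phi$ is not affine with positive slope on any interval $(x,x')\subset(-\infty,a]$.

Write $\{0<F<1\}=(u_-,u_+)$. Since $h>0$ on this interval, $Y$ has a positive density on $(u_-+a,u_++a)$, where it lies almost surely. An average of convex functions is affine only if almost all of them are. So if $\phi$ is affine on $(x,x')$, then $\Lambda$ is affine on $(y-x',y-x)$ for a dense set of such $y$. These intervals overlap, so $\Lambda$ is affine on $(u_-+a-x',\,u_++a-x)$.

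Because $x<a$, this last interval either meets the half-line on which $\Lambda=0$, or extends to $+\infty$, where $\Lambda\to0$. In both cases $\Lambda$ vanishes on it. Hence $\phi=0$ on $(x,x')$, which proves the claim.

It follows that $\phi(x)=x/J+1/n$ has at most two solutions. In an asymmetric equilibrium with values $b<a$, the nondecreasing function $\lambda$ has mean $1/J$ on $(b,a)$ and is not constant there. Therefore

$$\lambda(b)<1/J<\lambda(a).\tag{12}$$

By (11), a tie between two leaders is unstable. This proves (a).

### C. Counting the Stable States

Let $\rho$ be log-concave. By (4), $\Delta'$ is a convolution of log-concave functions, so it is log-concave.

For $J>J_1$, the function $\chi(d)=\Delta(d)-d/J$ is positive somewhere, so $1/J<\max_{d\ge0}\Delta'$. There are thus $0\le d_-<d_+$ such that $\chi'>0$ on $(d_-,d_+)$, while $\chi'<0$ on $(0,d_-)$ and $(d_+,\infty)$. Also $\chi(0)=0$ and $\chi\to-\infty$.

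Hence $\chi$ has exactly one zero beyond $d_+$. Any other positive zero has $\chi'>0$ and is unstable by (9). At the largest zero, the Hessian is positive along the single-leader direction by (9). The orthogonal complement of that direction in $H$ is spanned by the $e_i-e_j$ with $i,j\ge2$. By (11) and (12), it is an eigenspace with positive eigenvalue. This proves (b).

## V. How Many Choices Can Share the Lead?

Without log-concavity, ties at the top can be stable. Their size is still limited.

**Theorem 3.** *For every bounded density and every $J$, a stable asymmetric equilibrium has fewer than $2n/3$ leaders.*

The fractions $1/3$ and $2/3$ are familiar as stability boundaries of two-cluster states in cubic $\mathrm S_n$-equivariant normal forms; see [9,10]. Theorem 3 applies to states of any amplitude, with any number of clusters. Its proof borrows an idea from control theory: a positive real transfer function defines a passive system [12].

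Suppose that an equilibrium has $p$ leaders, with $2(n-p)\le p<n$. Let them sit at height $a$, and let the other choices sit at $a-d_j$, where $0<d_j\le L=\max_jd_j$. Since $p\ge2$, it suffices by (11) to show that $\lambda(a)>1/J$.

### A. Reduction to a Fourier Multiplier

Define

$$(A\varphi)(u)=p\,\varphi(u)+\sum_j\varphi(u+d_j),\qquad(B\varphi)(u)=\varphi(u)-\frac1L\int_0^Ldt\,\varphi(u+t),$$

where $j$ runs over the $n-p$ non-leaders. Shift $u$ by $a$, so that $M(u)=F(u)^p\prod_jF(u+d_j)$ and $M'=M\,Ah$. The mean of $\lambda$ over $(a-L,a)$ is $1/J$, so

$$\lambda(a)-\frac1J=\int du\,(Bh)(Ah)M=\int dM(s)\,I(s),\qquad I(s)=\int_s^\infty du\,(Bh)(Ah).\tag{13}$$

Fubini's theorem applies because the two terms of $Bh$ each give a finite integral of a nonnegative function.

For $dM$-almost every $s$ we have $0<F(s)<1$. Fix such an $s$, and let $\mathbf 1_s$ be the indicator of $(s,\infty)$. Then $h\mathbf 1_s$ is a nonzero element of $L^2(\mathbb R)$.

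Since $n-p<p$, the operator $A$ is invertible on $L^2(\mathbb R)$ by a Neumann series in forward shifts. Thus the values of $A\varphi$, $A^{-1}\varphi$ and $B\varphi$ on $(s,\infty)$ depend only on the values of $\varphi$ there. Set

$$\varphi=A^{-1}\big[\mathbf 1_s\,A(h\mathbf 1_s)\big].$$

Then $\varphi=h$ on $(s,\infty)$, and $A\varphi=0$ on $(-\infty,s)$. By Plancherel's theorem,

$$I(s)=\int_{\mathbb R}(B\varphi)(A\varphi)=\frac1{2\pi}\int dk\,\mathrm{Re}\big[\hat B(k)\overline{\hat A(k)}\big]\,|\hat\varphi(k)|^2.\tag{14}$$

### B. Positivity

The multiplier in (14) is even in $k$. For $k>0$, put $x=kL$ and $y_j=kd_j\in(0,x]$. Then $\hat A=p+\sum_je^{\mathrm iy_j}$ and $x\hat B=(x-\sin x)-\mathrm i(1-\cos x)$. Using $p\ge2(n-p)$,

$$x\,\mathrm{Re}\big[\hat B\overline{\hat A}\big]\ge\sum_j\big[(x-\sin x)(2+\cos y_j)-(1-\cos x)\sin y_j\big].\tag{15}$$

We use the classical Cusa–Huygens inequality $3\sin y<y(2+\cos y)$. It holds for all $y>0$ because

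$$\frac d{dy}\Big[\frac y3-\frac{\sin y}{2+\cos y}\Big]=\frac{(1-\cos y)^2}{3(2+\cos y)^2}.$$

At $x$, it gives $x-\sin x>\frac x3(1-\cos x)$. At $y_j\le x$, it gives $\sin y_j<\frac x3(2+\cos y_j)$. Together these make every term of (15) positive.

Hence $I(s)>0$, and (13) gives $\lambda(a)>1/J$. This proves Theorem 3.

## VI. Unimodal and More General Distributions

We now show which patterns occur. A *Gaussian mixture* will mean a mixture of two centered Gaussian densities. Such a density is smooth, even and strictly unimodal.

**Theorem 4.** *Fix $n\ge3$.*

*(a) For some Gaussian mixture and coupling, every stable equilibrium has $n$ distinct shares.*

*(b) For each $1\le p<2n/3$, some Gaussian mixture and coupling have a strictly stable equilibrium with $q_1=\dots=q_p>q_{p+1}=\dots=q_n$.*

*(c) If $p\le n/2$, the equilibrium in (b) can be made the unique ground state up to relabeling. If $p>n/2$, a state of this form is not a ground state for any bounded density.*

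*(d) For each partition $n=m_0+\dots+m_r$, some smooth, positive, even density and some coupling have a strictly stable equilibrium whose symmetry group is exactly $\mathrm S_{m_0}\times\dots\times\mathrm S_{m_r}$.*

Part (a) disproves the conjecture for unimodal distributions. Part (b) shows that Theorem 3 is sharp. The symmetry group of any vector has the form in (d), so (d) gives the complete list of groups.

### A. Complete Symmetry Breaking

Let $g$ be the standard Gaussian density. Take $J=1$ and $\rho(u)=\frac12g(u)+\frac1{2\sigma}g(u/\sigma)$. At an equilibrium, $|v_i-v_k|\le1$ for all $i,k$. If $v_i=v_j$, then (3) and (11) give

$$\lambda(v_i)\ge2w_{ij}\ge2F(-1)^{n-2}\int_0^\infty\rho^2.$$

As $\sigma\to0$, the integral diverges while $F(-1)$ stays bounded away from zero. For small $\sigma$, every tie is therefore unstable. This proves (a).

### B. Designing a Landscape

The remaining constructions use the following lemma, proved in Appendix B.

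**Lemma.** *Let $x^*\in H$ and $S(k)=\sum_je^{\mathrm ikx_j^*}$. Let*

$$\psi(t)=t^4-\xi t^3+(\text{a polynomial of degree}\le2)+2\sum_lc_l\,\mathrm{Re}\big[e^{\mathrm ik_lt}\overline{S(k_l)}\big],\tag{16}$$

*where the sum is finite, $\xi\ge0$, $c_l\ge0$ and $k_l>0$. Suppose that $\psi'(x_j^*)=0<\psi''(x^*_j)$ for all $j$. Then some smooth, positive, even density and some coupling have a strictly stable equilibrium whose coordinates have the same order and ties as those of $x^*$.*

*If all $c_l=0$, the density can be taken to be a Gaussian mixture. If moreover the minimizers of $\sum_j\psi(x_j)$ on $H$ are exactly the permutations of $x^*$, the equilibrium can be taken to be the unique ground state up to relabeling.*

Let $x^*$ have $p$ entries $a=n-p$ and $n-p$ entries $b=-p$. Take

$$\psi'(t)=4(t-a)(t-b)(t-c),\qquad b<c<a.$$

Then $\psi''(a),\psi''(b)>0$ and $\xi=\frac43(a+b+c)$. If $2a+b=2n-3p$ is positive, then $\xi>0$ for $c$ close to $a$. This proves (b).

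For $p\le n/2$, take $\psi=(t-a)^2(t-b)^2$, which has $\xi=2(n-2p)\ge0$. On $H$, the sum $\sum_j\psi(x_j)$ vanishes only at the permutations of $x^*$. This proves the first half of (c).

For the second half, compare the two-valued states in $H$ that have the same gap $d$ and have $p$ and $n-p$ leaders. They have the same $|v|^2$. Let $\mu=2p/n-1\in(0,1)$ and $r(u)=[F(u-d)/F(u)]^n$. By (2), their values of $W$ satisfy

$$W_{n-p}-W_p=\int_{F>0}du\,F(u)^n\big[\mu(1-r)-r^{(1-\mu)/2}+r^{(1+\mu)/2}\big].$$

With $r=e^{-2s}$, the bracket is $2e^{-s}(\mu\sinh s-\sinh\mu s)$. It vanishes at $r=1$ and is positive for $0\le r<1$. Since $r<1$ on a set of positive measure, the state with $n-p$ leaders has lower energy. This completes (c).

Part (d) is proved in Appendix C.

These examples also limit Theorem 1(c). For $\psi=(t-a)^2(t-b)^2$, the quadratic coefficient $\kappa$ in Eq. (B1) is $n^2-12p(n-p)$. It is positive when $p=2$ and $n\ge22$. The ground state then has symmetry $\mathrm S_2\times\mathrm S_{n-2}$ while the symmetric point is still strictly stable. So the first transition has $p=1$, but this need not persist all the way to $J_c$.

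## VII. Conclusion

For linear interactions and a continuous density of bounded variation, the first transition is always a jump from $\mathrm S_n$ to $\mathrm S_{n-1}$, at the coupling $J_*$ of Eq. (5). What follows depends on the distribution. Log-concavity prevents further breaking, while unimodality does not. In general every symmetry group of a vector can be stable, and the possible numbers of leaders in a stable asymmetric equilibrium are exactly the integers $1\le p<2n/3$.

We have not determined which orderings of the groups in a partition are possible, or whether every partition can be a ground state. Nonlinear social utilities and sparse graphs are also outside our results.

## Appendix A: Ground States Just Above the Transition

We finish the proof of Theorem 1(c). Let $v^*$ be a ground state at $J_*$ with leader $1$ and gap $d>0$. We first show that

$$\nabla^2E(v^*)[e_i-e_j]>0\qquad\text{for }2\le i<j.\tag{A1}$$

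By symmetry it suffices to consider $v=v^*+s(e_2-e_n)$ with $0<s<d$. For $s<t<d$, the truncation of $v$ at height $v_2^*+t$ has gaps $t-s,t,\dots,t,t+s$.

The arithmetic mean of $N$ nonnegative numbers exceeds their geometric mean by at least $(\sqrt x-\sqrt y)^2/N$, where $x,y$ are any two of them. To see this, replace both by $\sqrt{xy}$. Equation (8) therefore gives

$$E(v)\ge R(v)\ge\frac1{n-1}\int_s^ddt\int du\,\rho(u)\Big[F(u+t+s)^{\frac{n-1}2}-F(u+t-s)^{\frac{n-1}2}\Big]^2.$$

By Fatou's lemma and continuity of $\rho$,

$$\liminf_{s\downarrow0}\frac{E(v)}{s^2}\ge(n-1)\int_0^ddt\int du\,\rho(u)\rho(u+t)^2F(u+t)^{n-3}>0.$$

Since $E$ and its gradient vanish at $v^*$, this proves (A1).

Now take any sequence of ground states at couplings decreasing to $J_*$ from above. It is bounded, so a subsequence converges to a ground state $v^*$ at $J_*$.

Because $J_*<J_c$, the energy is strictly convex on a fixed ball about $0$ for all $J$ near $J_*$. Its only critical point there is $0$, which is not a ground state for $J>J_*$. Thus $v^*\ne0$. By Theorem 1(b), it is a single-leader state, say with leader $1$.

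Suppose that a late member of the subsequence had $v_i\ne v_j$ for some $i,j\ge2$. Exchanging these coordinates would give a second critical point. The two would be joined by a segment close to $v^*$ and parallel to $e_i-e_j$. By (A1) and continuity, $E$ is strictly convex on that segment, a contradiction.

So every such sequence has a subsequence of single-leader states whose gaps have a positive limit. This gives the required $\eta$.

## Appendix B: From a Landau Energy to a Distribution

We prove the Lemma. Combining terms, we may assume that the $k_l$ are distinct.

### 1. The Limiting Energy

Write $S_x(k)=\sum_je^{\mathrm ikx_j}$. By the hypotheses on $\psi$, the function

$$\sum_j\psi(x_j)+\frac3n\big(|x|^2-|x^*|^2\big)^2+\sum_lc_l\,|S_x(k_l)-S(k_l)|^2$$

has a nondegenerate local minimum at $x^*$. Under the last hypothesis of the Lemma, its global minimizers on $H$ are the permutations of $x^*$.

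On $H$ we have $\sum_{i<j}(x_i-x_j)^4=n\sum_jx_j^4+3|x|^4$. Up to a constant, the function above therefore equals

$$Q(x)=\kappa|x|^2-\xi\sum_jx_j^3+\frac1n\sum_{i<j}(x_i-x_j)^4+\sum_lc_l|S_x(k_l)|^2\tag{B1}$$

for some real $\kappa$. Its Hessian on $H$ is $\frac1n\sum_{i<j}Q_{ij}(z_i-z_j)^2$, where

$$Q_{ij}=2\kappa-6\xi(x_i+x_j)+12t^2-2n\sum_lc_lk_l^2\cos k_lt,\qquad t=x_i-x_j.\tag{B2}$$

We use the following persistence property twice. Any permutation invariant function sufficiently $C^2$-close to $Q$ on a small ball about $x^*$ has exactly one critical point in that ball, and this point is a nondegenerate minimum. By uniqueness it is fixed by every permutation fixing $x^*$. Being close to $x^*$, it has the same order and ties.

If $\xi=0$, we first increase $\xi$ slightly in (B1). The local minimum persists. When the global minimizers are its permutations, this also persists, by quartic growth. Next, replacing $Q(x)$ by $Q(\theta x)/\theta^4$ with $\theta>0$ preserves the form (B1) and divides $\xi$ by $\theta$. We may thus assume that

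$$\xi=8nI_3/I_2,\qquad I_m=\int g^m.$$

### 2. The Density

Put $K(u)=\sum_l\alpha_l\cos k_lu$, with $\alpha_l^2=nc_lk_l^2/12$. For small $\epsilon>0$, let

$$\rho(u)=\epsilon^2g(\epsilon u)\,[1+\epsilon K(u)]+\nu\,\epsilon^6g(\epsilon^6u),\tag{B3}$$

where $\nu\in(0,1)$ normalizes the mass. This density is smooth, positive and even. It is a Gaussian mixture when $K=0$.

Let $P(s)=\frac12+\epsilon\int_0^sg$. Since $K$ has a bounded primitive, integration by parts shows that it contributes $O(\epsilon^3)$ to $F$, uniformly. For bounded $y$ it follows that

$$F(s/\epsilon+y)=P(s)+\epsilon^2y\,g(s)+O\big(\epsilon^3(1+|s|)\big).$$

We now expand $w_{ij}(x)$, uniformly for $x$ in a bounded subset of $H$. The last term of (B3) is at most $\epsilon^6$, so dropping it from the two density factors in (3) costs $O(\epsilon^6)$. Substitute $u=s/\epsilon+(x_i+x_j)/2$, and use

$$g(s-\tfrac{\epsilon t}2)\,g(s+\tfrac{\epsilon t}2)=g(s)^2e^{-\epsilon^2t^2/4},\qquad\sum_{k\ne i,j}\Big(\frac{x_i+x_j}2-x_k\Big)=\frac n2(x_i+x_j).$$

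With $K_\pm=K(s/\epsilon\pm t/2)$, we get

$$w_{ij}=\epsilon^3e^{-\epsilon^2t^2/4}\int ds\,g^2\,(1+\epsilon K_-)(1+\epsilon K_+)\big[P^{n-2}+\epsilon^22^{2-n}n(x_i+x_j)g\big]+O(\epsilon^6).$$

The functions $K_\pm$ and $K_-K_+-\frac12\sum_l\alpha_l^2\cos k_lt$ are finite sums of waves in $s$ with nonzero frequencies of order $1/\epsilon$. Two integrations by parts show that each wave integrates to $O(\epsilon^2)$ against the remaining factors. With $w_0=\epsilon^3\int g^2P^{n-2}$, this leaves

$$w_{ij}=w_0+\epsilon^52^{2-n}\Big[-\frac{I_2}4t^2+nI_3(x_i+x_j)+\frac{I_2}2\sum_l\alpha_l^2\cos k_lt\Big]+O(\epsilon^6).$$

Set $\gamma=\epsilon^52^{2-n}I_2/48$, and choose $J>0$ by $1/(nJ)=w_0+2\kappa\gamma$. Comparison with (B2) gives

$$\frac1{nJ}-w_{ij}=\gamma\,[Q_{ij}+O(\epsilon)].$$

By symmetry, the gradients of $E$ and $Q$ on $H$ vanish at $0$. Hence $E/(n\gamma)\to Q-Q(0)$ in $C^2$ on bounded sets. Persistence now gives the strictly stable equilibrium.

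### 3. Global Minima

Let $K=0$. It remains to exclude distant ground states, and we show that all equilibria stay bounded as $\epsilon\to0$. Below, $c$ and $C$ denote positive constants independent of $\epsilon$.

Let $x\ne0$ be an equilibrium. Then $|x|\le J\le C\epsilon^{-3}$. Put $\zeta=\min(\epsilon|x|,1)$. For $|y|\le2|x|$, Eq. (B3) gives

$$F(s/\epsilon+y)=P(s)+O\big(\epsilon\zeta+\epsilon^3(1+|s|)\big).$$

The same substitution as before yields, for $0\le\theta\le1$,

$$w_{ij}(\theta x)\le w_0\big[e^{-\epsilon^2\theta^2(x_i-x_j)^2/4}+C\epsilon\zeta+C\epsilon^3\big].$$

Also $1/(nJ)\ge w_0(1-C\epsilon^2)$, and some pair has $(x_i-x_j)^2\ge|x|^2/n$. By (3),

$$0=x\cdot\nabla E(x)=\int_0^1d\theta\,\nabla^2E(\theta x)[x]\ge w_0|x|^2\big(c\zeta^2-C\epsilon\zeta-C\epsilon^2\big).$$

Thus $\zeta\le C\epsilon$, and $|x|\le C$ for small $\epsilon$.

By uniform convergence on this ball, every ground state lies close to a global minimizer of $Q$. Near each such minimizer there is exactly one critical point, and these critical points are permutations of one another. This completes the proof of the Lemma.

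## Appendix C: Realizing an Arbitrary Partition

We prove Theorem 4(d). One part is realized by the symmetric point with $J<J_c$, and two parts by Theorem 4(b). Let $r\ge2$, and let $m_0$ be a largest part. We place that group at $1$ and the others very close to $0$.

### 1. Choice of Positions

There are unit complex numbers $z_j$ with $|\sum_{j=1}^rm_jz_j|<m_0$. Indeed, suppose that a partial sum has modulus $s\in(0,m_0]$, as the first term does. Adding the next term can produce any modulus in $[\,|s-m_j|,\,s+m_j]$. This interval meets $(0,m_0)$, so the claim follows by induction.

Choose distinct real $y_j$ with $e^{\mathrm iy_j}=z_j$. Then $S_1(k)=\sum_{j=1}^rm_je^{\mathrm iky_j}$ satisfies $|S_1(k)|<m_0$ on an open interval $\Omega\subset(0,\infty)$ containing $1$.

For small $\delta>0$, let $x^*$ have $m_0$ entries equal to $1$ and $m_j$ entries equal to $\delta y_j$. Then

$$S(k/\delta)=S_1(k)+m_0e^{\mathrm ik/\delta}.$$

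Call $\tau$ *admissible* if it is a finite sum

$$\tau(y)=2\sum_lc_l\,\mathrm{Re}\big[e^{\mathrm ik_ly}\overline{S(k_l/\delta)}\big],\qquad c_l\ge0,\quad k_l>0.$$

The admissible functions form a convex set.

For $k\in\Omega$, the circle $S_1(k)+m_0e^{\mathrm i\theta}$ surrounds the origin, so it meets every ray from the origin. Changing $k$ by $O(\delta)$ gives $e^{\mathrm ik/\delta}$ any prescribed phase. Consequently, every real trigonometric sum with frequencies in $\Omega$ is a limit of admissible functions as $\delta\to0$. The convergence is in $C^2$ on bounded sets, and the first two derivatives of the approximants are bounded on $\mathbb R$ uniformly in $\delta$.

### 2. Choice of the Potential

For such an approximant $\tau$, or a convex combination of finitely many of them, define $\psi$ by

$$\psi'(t)=4t^2(t-1)+\delta^2\big[\tau'(t/\delta)-t\,\tau'(1/\delta)\big].$$

Then $\psi'(1)=0$ and $\psi''(1)=4+O(\delta)$. At the other positions,

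$$\delta^{-2}\psi'(\delta y_j)=\tau'(y_j)-4y_j^2+O(\delta),\qquad\delta^{-1}\psi''(\delta y_j)=\tau''(y_j)-8y_j+O(\delta).\tag{C1}$$

The $2r$ numbers $\tau'(y_j),\tau''(y_j)$ can be prescribed freely among real trigonometric sums with frequencies in $\Omega$. Otherwise some nontrivial sum $\sum_j(\mathrm ik\,a_j-k^2b_j)e^{\mathrm iky_j}$ would vanish on $\Omega$, which is impossible for distinct $y_j$.

Choose $r+1$ such sums, each with $\tau''(y_j)-8y_j=1$ for all $j$. Choose them so that their vectors $(\tau'(y_j)-4y_j^2)_{j=1}^r$ are the vertices of a simplex with $0$ in its interior. Now replace them by admissible approximants. For small $\delta$, Eq. (C1) shows that $0$ is still in the convex hull of the vectors $(\psi'(\delta y_j))_{j=1}^r$, and that all the $\psi''(\delta y_j)$ are positive.

The function $\psi'$ depends affinely on $\tau$. A suitable convex combination therefore satisfies $\psi'=0<\psi''$ at every entry of $x^*$.

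Finally, translate $x^*$ and $\psi$ together so that $x^*\in H$. If the resulting $\xi$ is negative, reflect both through the origin. These operations preserve the form of the trigonometric terms in (16) and the sizes of the groups. The Lemma applies and proves Theorem 4(d).
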